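# Lower Bounds on the Probability that a Correlated Wishart Matrix Lies Below Its Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real ($\beta=1$) or complex ($\beta=2$) $M\times N$ matrix whose entries are centred and jointly Gaussian, with arbitrary covariance. We prove that $W=X^\dagger X$ satisfies $W\preceq\mathbb EW$ with probability at least $\exp[-\frac38\beta N^2+O(N\log N)]$, for every $M$. Among data whose effective number of samples is much larger than $N$, we determine the worst case to leading order: $\frac38$ is replaced by $\frac14\log3$. If the values of $W$ span only $d$ dimensions, the probability is at least $12^{-d/2}$. A bound exponential in $d$ holds for every $d$-dimensional family of even convex functions of a Gaussian vector. One ingredient is a sharp inequality: the maximal density of a quadratic image of a Gaussian vector is at least that of the Gaussian law with the same covariance.

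## I. Introduction

Let $X$ be an $M\times N$ array of data, with one row per sample and one column per trait, and put $W=X^\dagger X$. For independent standard Gaussian entries, $\mathbb EW=MI$. Motivated by principal component analysis, Vivo, Majumdar and Bohigas [1] asked how likely it is that no eigenvalue exceeds the mean $M$, that is, that $W\preceq\mathbb EW$. For $c=N/M\le1$ they obtained $\exp[-\theta(c)N^2]$, with $\theta(c)$ explicit. They adapted the method of Dean and Majumdar [2], who found that a GOE or GUE matrix is negative definite with probability

$$p_N=\exp\left[-\left(\tfrac\beta4\log3+o(1)\right)N^2\right].\tag{1}$$

The underlying large deviation principle is due to [3].

In practice both samples and traits are correlated. The event $W\preceq\mathbb EW$ keeps its meaning: no linear combination of the traits has a sum of squares above its expectation. *How much rarer can correlations make this event?*

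We call $X$ **Gaussian data** if its entries (their real and imaginary parts, if $\beta=2$) are centred and jointly Gaussian. We write

$$P(X)=\mathbb P[W\preceq\mathbb EW].$$

There is no Coulomb gas in this generality. Work following [1] treats other events for independent entries [4], or the right tail when samples and traits have a separable covariance [5]. For $N=1$, the bound $P(X)\ge\frac12$ is the median–mean inequality of Kwapień and of Székely and Bakirov [6]. For diagonal $W$, Royen's correlation inequality [7] then gives $2^{-N}$. Small-ball estimates in matrix discrepancy theory [8] are related, but they allow slack in the threshold and their cost grows with the number of Gaussian variables. We have found no earlier bound on $P(X)$ in terms of $N$ alone.

Set $k=1+\beta(N-1)/2$ and $n=kN$.

**Theorem 1.** *For all Gaussian data,*

$$P(X)\ge q_N:=(2\pi)^{-N/2}k^{-n/2}\prod_{j=0}^{N-1}\Gamma\!\left(1+\tfrac{\beta j}2\right)=\exp\left[-\tfrac38\beta N^2+O(N\log N)\right].\tag{2}$$

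For independent standard entries and $M\to\infty$, the central limit theorem gives $P(X)\to p_N$. So no universal bound can exceed $p_N$, and $p_N\ge q_N$.

For each vector $u$ with $Xu\not\equiv0$, write $|Xu|^2=\sum_j\mu_jz_j^2$ with independent standard normal $z_j$. Define the **effective number of samples** by

$$M_*=\inf_u\frac{\sum_j\mu_j^2}{\max_j\mu_j^2}.$$

If the rows form $m$ independent, identically distributed blocks, then $M_*\ge m$. If the covariance of all the entries has condition number $\kappa$, then $M_*\ge M/\kappa^2$.

**Theorem 2.** *There is an absolute constant $C$ such that, for all nonzero Gaussian data,*

$$P(X)\ge p_N\exp\left[-CN^2(N/M_*)^{1/18}\right].\tag{3}$$

*Consequently, as $N\to\infty$ and $m/N\to\infty$, the infimum of $P(X)$ over all Gaussian data with $M_*\ge m$ equals $\exp[-(\frac\beta4\log3+o(1))N^2]$.*

The factor $N^2$ can be replaced by a linear dimension, in a much wider setting.

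**Theorem 3.** *Let $g$ be a standard Gaussian vector in $\mathbb R^D$. Let $\mathcal F$ be a family of even, convex, integrable functions $\mathbb R^D\to\mathbb R$ whose span has dimension at most $d$. Then*

$$\mathbb P\left[h(g)\le\mathbb Eh(g)\ \text{for all }h\in\mathcal F\right]\ge e^{-46d}.$$

*If the functions are quadratic forms, the probability is at least $12^{-d/2}$.*

For example, suppose the columns of $X$ are consecutive cyclic shifts of one real centred Gaussian sequence. Then $W$ is Toeplitz, and $P(X)\ge12^{-N/2}$. Exponential dependence on $d$ is unavoidable: $d$ independent $\chi^2$ variables with many degrees of freedom give nearly $2^{-d}$.

Theorem 1 needs both centring and Gaussianity. For $X=\operatorname{diag}(t+z,t-z)$ with $z$ standard normal, $P(X)\to0$ as $t\to\infty$. For independent fair signs with $M$ odd and $N\ge2$, the event would force $W=MI$, which parity forbids.

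Section II contains preliminaries and a comparison inequality for Gaussian matrices. Sections III, IV and V prove the three theorems. Section VI compares the constants and Section VII concludes. An interpolation estimate is proved in the Appendix.

## II. Correlated Wishart and Gaussian Matrices: Some Preliminaries

Let $\mathcal H$ be the $n$-dimensional Euclidean space of real symmetric or complex Hermitian $N\times N$ matrices, with $\langle H,H'\rangle=\operatorname{tr}HH'$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. We write $\operatorname{Tr}$ for the trace of a bilinear form on $\mathcal H$. The letter $C$ denotes absolute constants. We often use the fact that the unit ball of a $d$-dimensional normed space has an $\varepsilon$-net of at most $(1+2/\varepsilon)^d$ points.

### A. Correlated Wishart matrices

Write $X$ as a linear function of a standard Gaussian vector $g\in\mathbb R^D$. Then $\langle H,W\rangle=g^T\Psi(H)g$, where $\Psi$ is a linear map into the symmetric matrices and $\Psi(H)\succeq0$ for $H\succeq0$. The covariance form of $W$ therefore satisfies

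$$\Sigma(H,H')=2\operatorname{tr}\Psi(H)\Psi(H')\ge0\qquad(H,H'\succeq0).\tag{4}$$

Let $u$ be a uniformly random unit vector. Its fourth moments give, for every symmetric bilinear form $B$ on $\mathcal H$,

$$N\left(N+\tfrac2\beta\right)\mathbb E_uB(uu^\dagger,uu^\dagger)=\tfrac2\beta\operatorname{Tr}B+B(I,I).\tag{5}$$

By (4), $\Sigma(uu^\dagger,uu^\dagger)\le\Sigma(uu^\dagger,I)$, and the right side has mean $\Sigma(I,I)/N$. Hence

$$\operatorname{Tr}\Sigma\le k\operatorname{Var}(\operatorname{tr}W).\tag{6}$$

Let $a_j$ be the eigenvalues of $A=\Psi(I)$. Reweighting by $e^{-\operatorname{tr}W}$ turns $g$ into a centred Gaussian vector with covariance $(I+2A)^{-1}$. The reweighted matrix $\widetilde W$ thus again comes from Gaussian data. Put

$$v=\operatorname{Var}(\operatorname{tr}\widetilde W)=\sum_j\frac{2a_j^2}{(1+2a_j)^2}.$$

Then

$$\psi:=\log\mathbb Ee^{-\operatorname{tr}(W-\mathbb EW)}=\sum_j\int_0^{a_j}\frac{2s\,ds}{1+2s}\ge\sum_j\frac{a_j^2}{1+2a_j}\ge\frac v2.\tag{7}$$

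**Lemma 4.** *Let $F(y)=\mathbb P[W\preceq y]$ and $P=P(X)$. For every $\eta>0$ there is $\Lambda\succ0$ such that $F(y)\le(P+\eta)e^{\langle\Lambda,y-\mathbb EW\rangle}$ for all $y\in\mathcal H$.*

*Proof.* The set $\{(g,y):W(g)\preceq y\}$ is convex. Marginals of log-concave functions are log-concave [9], so $F$ is log-concave. It is also increasing, positive for $y\succ0$, and zero unless $y\succeq0$.

Choose $y_0=\mathbb EW+\varepsilon I$, with $\varepsilon>0$, so that $F(y_0)<P+\eta$. A supergradient $\Lambda_0$ of $\log F$ at $y_0$ is positive semidefinite, because $F$ is increasing. Therefore $F(y)\le F(y_0)e^{\langle\Lambda_0,y-\mathbb EW\rangle}$. On $y\succeq0$, replacing $\Lambda_0$ by $\Lambda_0+\varepsilon'I$ costs at most a factor $e^{\varepsilon'\operatorname{tr}\mathbb EW}$. Take $\varepsilon'$ small. ∎

Replacing $X$ by $X\Lambda^{1/2}$ changes neither $P$ nor $M_*$. In Sections III and IV we may therefore fix $\eta\in(0,1]$, assume

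$$F(y)\le(P+\eta)\,e^{\operatorname{tr}(y-\mathbb EW)},\tag{8}$$

and let $\eta\to0$ at the end.

### B. Gaussian matrices

By Slepian's inequality, nonnegative correlations can only increase a Gaussian orthant probability. We need a matrix counterpart. Its proof combines operator scaling [10] with the barycentre argument of Spingarn and of Milman and Pajor [11]. Centring plays a similar role in [12].

**Proposition 5.** *Let $G$ be a centred Gaussian element of $\mathcal H$ whose covariance satisfies $\Sigma(H,H')\ge0$ for all $H,H'\succeq0$. Then $\mathbb P[G\preceq0]\ge p_N$.*

*Proof.* View $\Sigma$ as a self-adjoint operator on $\mathcal H$. It preserves the positive semidefinite cone. The event is closed, so by adding a small independent GOE or GUE matrix we may assume that $\Sigma$ is invertible.

The minimizer of $\frac12\Sigma(\Lambda,\Lambda)-\log\det\Lambda$ over $\Lambda\succ0$ satisfies $\Sigma\Lambda=\Lambda^{-1}$. After replacing $G$ by $\Lambda^{1/2}G\Lambda^{1/2}$, we have $\Sigma I=I$. Then $\Sigma$ maps $\{-I\preceq H\preceq I\}$ into itself, so its eigenvalues are at most one.

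Let $G'$ be an independent centred Gaussian with covariance $\mathrm{Id}-\Sigma$. Then $Z=G+G'$ is a GOE or GUE matrix. By invariance, $\mathbb E[Z\mid Z\preceq0]$ is a multiple of $I$. Since $\mathbb E[G'\mid Z]=(\mathrm{Id}-\Sigma)Z$, we obtain $\mathbb E[G'\mid Z\preceq0]=0$.

The function $\varphi(x)=\mathbb P[G+x\preceq0]$ is log-concave, and $\mathbb E\varphi(G')=p_N$. Two applications of Jensen's inequality give

$$\log\varphi(0)\ge\mathbb E[\log\varphi(G')\mid Z\preceq0]=\frac{\mathbb E[\varphi(G')\log\varphi(G')]}{p_N}\ge\log p_N.\qquad∎$$

## III. Gaussian Localization and the Universal Bound

### A. Decomposing the Gaussian measure

Gromov [13] cuts a measure into thin convex pieces whose centres lie on one fibre of a given map. We need pieces that are exactly Gaussian. For holomorphic maps, Klartag obtained such pieces through Eldan's stochastic localization [15]. We treat continuous maps by combining the two methods.

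We use the following Borsuk–Ulam theorem [14, Theorem 2.1]. Let a finite group act smoothly and freely on a compact connected $\ell$-manifold, and by linear isometries on $\mathbb R^\ell$. Suppose some smooth equivariant map from the manifold to $\mathbb R^\ell$ has $0$ as a regular value and vanishes on exactly one orbit. Then every continuous equivariant map has a zero.

**Lemma 6.** *Let $S:\mathbb R^D\to\mathbb R^n$ be continuous. There is $y\in\mathbb R^n$ such that the standard Gaussian measure is a mixture of measures $\mathcal N(m,T)$ with $S(m)=y$ and $\operatorname{rank}T\le n$.*

*Proof.* For $D\le n$, take $(m,T)=(0,I)$. Otherwise, compactness of the Grassmannian provides $(n+1)$-dimensional subspaces $E_1,\dots,E_r$ with the following property. For each $(n+1)$-dimensional $V$ there is an $E_i$ all of whose unit vectors project onto $V$ with length at least $\frac12$. Extend the sequence $(E_i)$ periodically. Let $J>1$ be a multiple of $r$, and put $\varepsilon=J^{-1/3}$.

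Take the binary tree of depth $J$. Label each vertex at depth $j\ge1$ by a unit vector of $E_j$, with opposite labels on siblings. Give the root the state $(0,I)$. If a vertex has state $(m,T)$, give its child with label $w$ the state

$$\left(m+\varepsilon Tw,\ \ T-\varepsilon^2Tww^TT\right).\tag{9}$$

*Equal values at the leaves.* The labellings form a product of $2^J-1$ spheres of dimension $n$. The automorphism group of the tree has order $2^{2^J-1}$ and acts freely on this product.

Assign to each non-root vertex the sum of $S(m)$ over the leaves below it, minus the same sum for its sibling. This defines a continuous equivariant map into the space of $\mathbb R^n$-valued labellings that are opposite on siblings. That space has the same dimension as the product of spheres.

A second equivariant map applies fixed linear surjections $E_j\to\mathbb R^n$ to the labels. It has exactly $2^{2^J-1}$ zeros, all nondegenerate, and they form one orbit. So the first map has a zero. For that labelling, induction from the leaves upward shows that $S(m)$ takes the same value $y_J$ at every leaf.

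*Small rank.* By the Sherman–Morrison formula, step (9) keeps $0\prec T\preceq I$ and increases $T^{-1}$ by at least $\varepsilon^2ww^T$. At a leaf, let $V$ be spanned by the top $n+1$ eigenvectors of $T$. Taking the trace of $T^{-1}$ on $V$ gives

$$\frac{n+1}{\lambda_{n+1}(T)}\ge\frac{\varepsilon^2J}{4r}=\frac{J^{1/3}}{4r}.$$

*The limit.* Averaging over two children multiplies the parent's characteristic function at $\xi$ by $\cos(\varepsilon t)e^{\varepsilon^2t^2/2}$, where $t=\xi^TTw$. This factor is $1+O_\xi(\varepsilon^4)$. Since $J\varepsilon^4\to0$, the uniform mixture over the leaves converges to $\mathcal N(0,I)$.

A uniformly random leaf satisfies $\mathbb E(mm^T+T)=I$. So the laws of $(m,T)$ are tight. Some leaf has $|m|^2\le D$, so $y_J$ is bounded. Any subsequential limit has the required properties. ∎

### B. The maximal density of a quadratic map

**Proposition 7.** *Let $S:\mathbb R^D\to\mathbb R^n$ have polynomial components of degree at most two. If $S(g)$ has a density $f$, then*

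$$\|f\|_\infty\ge(2\pi)^{-n/2}\left(\det\operatorname{Cov}S(g)\right)^{-1/2}.$$

*Equality holds for affine maps.*

*Proof.* Apply Lemma 6. On one piece write $g=m+Vz$, where $z$ is standard in $\mathbb R^n$ and $VV^T=T$. Then

$$S(g)=y+S'(m)Vz+(\text{a quadratic form in }z).$$

Put $B=S'(m)TS'(m)^T$, and let $\omega_n$ be the volume of the unit ball. Substituting $z=r\zeta$ and using Fatou's lemma gives

$$\liminf_{r\to0}\frac{\mathbb P[\,|S(g)-y|<r\mid m,T]}{\omega_nr^n}\ge(2\pi)^{-n/2}(\det B)^{-1/2}.$$

The right side is infinite if $B$ is singular. All pieces have the same $y$, so a second use of Fatou's lemma yields

$$\|f\|_\infty\ge(2\pi)^{-n/2}\,\mathbb E(\det B)^{-1/2}.$$

The linear and quadratic terms in $z$ are uncorrelated. Hence $B\preceq\operatorname{Cov}(S\mid m,T)$, and so $\mathbb EB\preceq\operatorname{Cov}S$. The claim follows because $B\mapsto(\det B)^{-1/2}$ is convex and decreasing. ∎

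### C. Proof of Theorem 1

We express $F$ as a density, in the spirit of the maximum entropy method for volumes [16]. Let $Y$ be independent of $\widetilde W$, with density $e^{-\operatorname{tr}y}/\Omega_N$ on $y\succ0$. The gamma integral of the cone [17] gives

$$\Omega_N=(2\pi)^{(n-N)/2}\prod_{j=0}^{N-1}\Gamma\!\left(1+\tfrac{\beta j}2\right),\qquad\mathbb Ee^{-\langle H,Y\rangle}=\det(I+H)^{-k}\quad(H\succ-I).$$

Thus $\operatorname{Cov}Y=k\,\mathrm{Id}$. Moreover, $Y$ is an ordinary Wishart matrix with $N+1$ real or $N$ complex samples. So $\widetilde W+Y$ is a quadratic image of a Gaussian vector.

By (8), its density satisfies

$$f(y)=\frac{\mathbb E\left[e^{-\operatorname{tr}W}e^{-\operatorname{tr}(y-W)}\mathbf 1_{W\preceq y}\right]}{\Omega_N\,\mathbb Ee^{-\operatorname{tr}W}}=\frac{F(y)e^{-\operatorname{tr}(y-\mathbb EW)}}{\Omega_Ne^\psi}\le\frac{P+\eta}{\Omega_Ne^\psi}.$$

By (6), applied to $\widetilde W$, its covariance has trace at most $k(n+v)$. The determinant is therefore at most $k^n(1+v/n)^n$. Since $q_N=\Omega_N(2\pi k)^{-n/2}$, Proposition 7 and (7) give

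$$P+\eta\ge q_N\,e^\psi\left(1+\frac{2\psi}n\right)^{-n/2}\ge q_N.\tag{10}$$

Stirling's formula gives the asymptotics in (2). ∎

## IV. The Case $M_*\gg N$

We prove Theorem 2 by softening the constraint, removing a few influential Gaussian variables, and comparing what remains with a Gaussian matrix.

Put $L=(M_*/N)^{1/18}$. Note that $N^2/2\le n\le N^2$ and $p_N\ge q_N\ge e^{-Cn}$. For $L<2$, (3) follows from Theorem 1, so assume $L\ge2$.

The first inequality in (10), with $P+\eta\le2$, forces $\psi\le Cn$. Let $\delta=L^{-5}$, and let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue above $\delta$. Put

$$\Psi_0(H)=(I-\Pi)\Psi(H)(I-\Pi),\qquad A_0=\Psi_0(I).$$

Then (7) gives

$$\|A_0\|\le\delta,\qquad\operatorname{tr}A_0^2\le Cn,\qquad\operatorname{tr}\Pi A\le Cn/\delta.\tag{11}$$

### A. Softening the wall

Translating the cone shows that $\mathbb P[Y/L\succeq H]=e^{-L\operatorname{tr}H}$ for $H\succeq0$. Write $x_+$ for the positive part of $x\in\mathcal H$, and take $Y$ independent of $W$. Since $x_+\succeq x$, (8) yields

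$$\mathbb Ee^{-L\operatorname{tr}(W-\mathbb EW)_+}\le\mathbb EF(\mathbb EW+Y/L)\le(P+\eta)(1-1/L)^{-n}\le(P+\eta)e^{2n/L}.\tag{12}$$

### B. Removing the influential variables

For a unit vector $u$, set

$$\Psi_u=\Psi(uu^\dagger),\quad r_u=\|\Pi\Psi_u\|_2,\quad s_u=\|\Psi_0(uu^\dagger)\|_2,\quad t_u=M_*^{-1/2}\operatorname{tr}\Pi\Psi_u.$$

The definition of $M_*$ says that $\|\Psi_u\|\le M_*^{-1/2}\|\Psi_u\|_2$. Therefore

$$r_u^2\le\|\Psi_u\|\operatorname{tr}\Pi\Psi_u\le(s_u+2r_u)t_u,\qquad\text{so}\qquad r_u^2\le2s_ut_u+4t_u^2.$$

We average over $u$. Since $s_u^2\le\operatorname{tr}A_0\Psi_0(uu^\dagger)$, (11) gives $\mathbb E_us_u^2\le CN$. The function $t_u$ is a nonnegative quadratic form in $u$, so (5) and (11) give

$$\mathbb E_ut_u^2\le3(\mathbb E_ut_u)^2\le\frac{CN^2}{M_*\delta^2}=CNL^{-8}.$$

Hence $\mathbb E_ur_u^2\le CNL^{-4}$. For an orthonormal basis $(H_i)$ of $\mathcal H$, (5) now implies

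$$\sum_i\|\Pi\Psi(H_i)\|_2^2\le CnNL^{-4}.\tag{13}$$

Write $g_1=\Pi g$ and $g_0=g-g_1$. Put $x_0=W(g_0)-\mathbb EW(g_0)$ and $R=W-\mathbb EW-x_0$. Then

$$\langle H,R\rangle=\left(g_1^T\Psi(H)g_1-\operatorname{tr}\Pi\Psi(H)\right)+2g_1^T\Psi(H)g_0.$$

Let $\nu$ be the law of $g$ reweighted by $e^{-L\operatorname{tr}(x_0)_+}$. Because $\operatorname{tr}x_+=\max_{0\preceq H\preceq I}\langle H,x\rangle$, the weight is an even log-concave function of $g_0$ alone. Under $\nu$, the vector $g_1$ keeps its law and is independent of $g_0$. A log-concave reweighting of a standard Gaussian has covariance at most $I$, by the Brascamp–Lieb inequality [9]. So $\mathbb E_\nu g_0g_0^T\preceq I$, and

$$\mathbb E_\nu\langle H,R\rangle^2\le4\|\Pi\Psi(H)\|_2^2.$$

Together with (13) and $\operatorname{tr}R_+\le\sqrt N\|R\|_2$, this gives $\mathbb E_\nu\operatorname{tr}R_+\le CnL^{-2}$. Subadditivity of $x\mapsto\operatorname{tr}x_+$ and Jensen's inequality yield

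$$\mathbb Ee^{-L\operatorname{tr}(W-\mathbb EW)_+}\ge e^{-Cn/L}\,\mathbb Ee^{-L\operatorname{tr}(x_0)_+}.\tag{14}$$

### C. Comparison with the Gaussian ensemble

In the Appendix we deduce from (11) and Proposition 5 that

$$\mathbb Ee^{-L\operatorname{tr}(x_0)_+}\ge p_Ne^{-Cn/L}.\tag{15}$$

Inequalities (12), (14) and (15) prove (3). For the matching upper bound, independent standard entries have $M_*=\beta M$ and $P(X)\to p_N$ as $M\to\infty$. With (1), this completes the proof of Theorem 2. ∎

## V. Structured Data and Convex Functions

We prove Theorem 3 by looking for a common upper bound of two independent copies. This adapts the idea behind Nazarov's lower bound for the Gaussian measure of a self-dual cone, proved by Hall, Prymak and Sujsuntinukul, which improves a bound of Schramm [18].

Subtract the means from the functions, and let $V$ be their span. We may assume $\dim V=d\ge1$. The convex functions in $V$ form a closed cone $\mathcal C$ with nonempty interior. It contains no line, since an even affine function of mean zero vanishes. Order $V^*$ by the dual cone $K$.

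Define $Q(g)\in V^*$ by $\langle h,Q(g)\rangle=h(g)$, and put $F(y)=\mathbb P[Q(g)\le y]$. It suffices to bound $P=F(0)$. Even convex functions are minimal at the origin, so $Q(g)\ge Q(0)$ and $Q(0)\le0$. Thus $F$ is log-concave, increasing, positive on $Q(0)+\operatorname{int}K$, and zero outside $Q(0)+K$. The proof of Lemma 4 applies and gives $\Lambda\in\operatorname{int}\mathcal C$ with

$$F(y)\le(P+\eta)e^{\langle\Lambda,y\rangle}.\tag{16}$$

Let $g'$ be an independent copy of $g$. The set $\mathcal B=\{h\in V:\Lambda\pm h\in\mathcal C\}$ is a symmetric convex body. Put $\rho=\max_{h\in\mathcal B}[h(g)-h(g')]$. Conic duality, which applies because both cones have interior points, gives

$$\mu:=\min\{\langle\Lambda,y\rangle:y\ge Q(g),\ y\ge Q(g')\}=\tfrac12\left[\Lambda(g)+\Lambda(g')+\rho\right].$$

The common upper bounds of $Q(g)$ and $Q(g')$ include the translate of $K$ by a minimizer. Also, the volume of $\{w\in K:\langle\Lambda,w\rangle\le s\}$ is a constant times $s^d$.

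By (16), $F^2e^{-2\langle\Lambda,y\rangle}\le(P+\eta)Fe^{-\langle\Lambda,y\rangle}$ everywhere, and $F^2\le(P+\eta)F$ on the half-space $\langle\Lambda,y\rangle\le0$. Integrating these two inequalities in $y$ gives, respectively,

$$P+\eta\ge2^{-d}\,\frac{\mathbb Ee^{-2\mu}}{\mathbb Ee^{-\Lambda(g)}},\qquad P+\eta\ge\frac{\mathbb E(-\mu)_+^d}{\mathbb E(-\Lambda(g))_+^d}.\tag{17}$$

### A. The quadratic case

Here $\Lambda(g)=g^TAg-\operatorname{tr}A$ for some $A\succeq0$. Reweight both copies by $e^{-\Lambda}$, denote the new expectation by $\widetilde{\mathbb E}$, and define $\psi$ and $v$ as in (7). The first bound in (17) becomes

$$P+\eta\ge2^{-d}e^\psi\,\widetilde{\mathbb E}e^{-\rho}.$$

For $h\in\mathcal B$, the functions $\Lambda+h$ and $\Lambda-h$ have nonnegative covariance under the reweighted law, as in (4). Hence $h$ has variance at most $v$. Choose coordinates in which $x=Q(g)-Q(g')$ has identity covariance. Then

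$$\rho\le\sqrt{2v}\,|x|\le\frac v2+|x|^2.$$

Given $g+g'$, the vector $x$ is linear in the independent vector $g-g'$. So it is conditionally a centred Gaussian, with a covariance $T$ satisfying $\widetilde{\mathbb E}T=I$. By Jensen's inequality,

$$\widetilde{\mathbb E}e^{-|x|^2}=\widetilde{\mathbb E}\det(I+2T)^{-1/2}\ge3^{-d/2}.$$

Since $\psi\ge v/2$, we conclude that $P\ge12^{-d/2}$.

### B. The general case

We use two published results. Royen's theorem [7] gives $\mathbb Ef_1(g)f_2(g)\ge\mathbb Ef_1(g)\,\mathbb Ef_2(g)$ for even log-concave $f_1,f_2$. Ehrhard's inequality implies that a concave function of $g$ has the law of a nondecreasing concave function of one standard normal variable $z$ [19].

Thus $b=-\Lambda(g)$ has the law of $\chi(z)$ for such a function $\chi$, and $\chi(0)\ge\mathbb E\chi(z)=0$. Put $t=6\sqrt d$ and $b_0=\chi(t)$. Then $b_0>0$, since otherwise $\chi\le0$ everywhere and $\Lambda=0$. Concavity gives $\chi(z)\le b_0\max(1,z/t)$. Hence, for $\lambda>0$,

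$$\mathbb Eb_+^d\le2b_0^d,\qquad\mathbb Ee^{\lambda b}\le e^{\lambda b_0}+e^{\lambda^2b_0^2/(2t^2)}.$$

Let $b'=-\Lambda(g')$. For $h\in\mathcal B$ put

$$\xi_h=\tfrac12\left[b+b'+h(g)-h(g')\right]=-\tfrac12(\Lambda-h)(g)-\tfrac12(\Lambda+h)(g').$$

Royen's theorem gives $\mathbb Ee^{\lambda\xi_h}\le\mathbb Ee^{\lambda b}$. Markov's inequality with $\lambda b_0=7t^2/4$ then gives

$$\mathbb P[\xi_h>\tfrac74b_0]\le2e^{-21t^2/16}.$$

Take a $\frac18$-net of $\mathcal B$, in the norm that $\mathcal B$ defines, with at most $17^d$ points. Consider the event that $b,b'\ge b_0$ and that $\xi_h\le\frac74b_0$ throughout the net. Since $\mathbb P[z\ge t]\ge e^{-t^2/2}/(3t)$, this event has probability at least

$$\frac{e^{-36d}}{324d}-2\cdot17^de^{-47.25d}\ge\frac{e^{-36d}}{648d}.$$

On it, $\frac12(b+b')+\frac7{16}\rho\le\frac74b_0$. So $\rho/2\le\frac67b_0$, and $-\mu\ge b_0/7$. The second bound in (17) yields

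$$P\ge\frac{e^{-36d}}{1296\,d\,7^d}\ge e^{-46d}.\qquad∎$$

## VI. Numerical Values

The table lists the large-$N$ exponent $-(\beta N^2)^{-1}\log P(X)$. The first three values are taken from [1].

| Data | Exponent |
|---|---|
| Independent standard entries, $c=1$ | $0.1775$ |
| Independent standard entries, $c=0.4$ | $0.2073$ |
| Independent standard entries, $c=0.1$ | $0.2379$ |
| Worst Gaussian data with $M_*\gg N$ | $\frac14\log3=0.2747$ |
| Worst Gaussian data | between $0.2747$ and $0.375$ |

Theorem 1 is also informative for small $N$. For real data, $q_1\approx0.399$ and $q_2\approx0.077$, while $p_1=0.5$ and $p_2=(2-\sqrt2)/4\approx0.146$.

## VII. Conclusions

No correlation structure in centred Gaussian data can make the event studied in [1] rarer than $\exp[-(\frac38+o(1))\beta N^2]$. When the effective number of samples is much larger than $N$, the worst case is, to leading order, that of infinitely many independent samples. For structured data, the exponent is at most a constant times the number of linearly independent entries of $W$.

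We have not closed the gap between $\frac14\log3$ and $\frac38$ when $M_*=O(N)$. We conjecture that $P(X)\ge p_N$ for all Gaussian data and all $N$. This holds for $N=1$ by [6], and Proposition 5 proves it in the Gaussian limit.

## Appendix: Proof of (15)

We interpolate with a smooth maximum, as in [20]. Let $G$ be an independent centred Gaussian element of $\mathcal H$ with the covariance $\Sigma_0$ of $x_0$.

*Smoothing.* Take an $L^{-2}$-net $\mathcal V$ of $\{H\in\mathcal H:\|H\|\le1\}$ with at most $(3L^2)^n$ points. Define

$$H_V=\frac L2\left(I+\frac V{1-L^{-2}}\right),\qquad U(x)=L^{-2}\log\sum_{V\in\mathcal V}e^{L^2\langle H_V,x\rangle}.$$

We have $\operatorname{tr}x_+=\frac12(\operatorname{tr}x+\|x\|_1)$ and $(1-L^{-2})\|x\|_1\le\max_V\langle V,x\rangle\le\|x\|_1$. Therefore

$$L\operatorname{tr}x_+\le U(x)\le L\operatorname{tr}x_++\|x\|_1/L+Cn/L.\tag{A1}$$

Set

$$\phi(s)=-\log\mathbb Ee^{-U(\sqrt s\,x_0+\sqrt{1-s}\,G)}\ge0.$$

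It suffices to prove $\phi(1)\le\log(1/p_N)+Cn/L$.

*The Gaussian endpoint.* By (4) and Proposition 5, $p=\mathbb P[G\preceq0]\ge p_N\ge e^{-Cn}$. By (11), $\operatorname{Var}(\operatorname{tr}G)=2\operatorname{tr}A_0^2\le Cn$. Since $\|G\|_1=-\operatorname{tr}G$ when $G\preceq0$, Jensen's inequality gives

$$\mathbb E\left[\|G\|_1\mid G\preceq0\right]\le\log\left(p^{-1}\mathbb Ee^{-\operatorname{tr}G}\right)\le Cn.$$

Restricting to $G\preceq0$, and using (A1) and Jensen's inequality again, we obtain

$$\phi(0)\le\log(1/p_N)+Cn/L.\tag{A2}$$

*The derivative.* Define

$$B_g(H,H')=2\,\Psi_0(H)g\cdot\Psi_0(H')g-\Sigma_0(H,H'),\qquad\omega=\sup_{\|H\|\le1}|B_g(H,H)|.$$

Let $\mathbb E_s$ denote expectation reweighted by $e^{-U}$ at parameter $s$. Gaussian integration by parts in $g$ and $G$ gives, for $0<s<1$,

$$\phi'(s)=\tfrac12\,\mathbb E_s\left\langle B_g,\ \nabla^2U-\nabla U\otimes\nabla U\right\rangle.$$

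Here $\nabla U$ is a weighted mean of the matrices $H_V$, and $\nabla^2U$ is $L^2$ times their weighted covariance. Since $\|H_V\|\le2L$,

$$|\phi'(s)|\le CL^4\,\mathbb E_s\omega.\tag{A3}$$

*Bounding $\omega$.* If $\|H\|\le1$, then $-A_0\preceq\Psi_0(H)\preceq A_0$. Hence $\|\Psi_0(H)\|\le\delta$ and $\operatorname{tr}\Psi_0(H)^2\le\operatorname{tr}A_0^2$. With $T=\Psi_0(H)^2/(4\delta)$, we have

$$\frac{B_g(H,H)}{8\delta}=g^TTg-\operatorname{tr}T,\qquad\|T\|\le\tfrac14,\qquad\operatorname{tr}T^2\le Cn.$$

It follows that $\mathbb Ee^{\pm B_g(H,H)/(8\delta)}\le e^{2\operatorname{tr}T^2}\le e^{Cn}$.

By polarization, $|B_g(H,H')|\le2\omega\|H\|\|H'\|$. So $\omega$ is at most twice the maximum of $|B_g(H,H)|$ over a $\frac18$-net, which has at most $17^n$ points. Thus $\mathbb Ee^{\omega/(16\delta)}\le e^{Cn}$. Since $e^{-U}\le1$, Jensen's inequality gives

$$\mathbb E_s\omega\le16\delta\log\mathbb E_se^{\omega/(16\delta)}\le16\delta\,(Cn+\phi(s)).$$

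Insert this in (A3) and recall that $\delta=L^{-5}$. We get $|\phi'|\le(C/L)(n+\phi)$, so $n+\phi(1)\le e^{C/L}(n+\phi(0))$. Together with (A2) and $\log(1/p_N)\le Cn$, this proves (15). ∎
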